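\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
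\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kspk}{\kappa_{\mathrm{SPK}}}
\newcommand{\wt}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{\textbf{Sharp Dimension-Free Stability of the Sliced Wasserstein Deficit for Arbitrary Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han proved that, for an absolutely continuous source $\mu$, the deficit
\[
 \cD(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)
\]
vanishes only when the Brenier map is a homothety. His stability estimate assumes a sliced Poincar\'e--Korn (SPK) spectral gap for $\mu$ and a uniform Lipschitz bound on the projected monotone maps.

We prove stability without either assumption. If the one-dimensional marginals of $\mu$ have bounded densities, then for every target $\nu$ the deficit controls, linearly, a weighted squared $L^2$ distance from the optimal plan to a homothety. The weight can be dropped for bounded supports, and the normalized constant is universal for isotropic log-concave sources. For any source not carried by a line we prove stability with the optimal exponent $1/3$, and we find all pairs of measures with zero deficit.

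We also answer Han's question on log-concave measures in the negative. In every dimension $d\ge2$ there is an isotropic, unconditional, uniformly log-concave measure whose SPK constant is zero. A dimension-free SPK inequality does hold for all isotropic log-concave measures with the weight $(1+|x|/\sqrt d)^{-3}$, and the power $3$ cannot be lowered.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Let $d\ge2$ and $\mu,\nu\in\cP_2(\R^d)$. Denote by $\sigma$ the uniform probability measure on $\Sd$, and by $\mu_\theta$ the image of $\mu$ under $x\mapsto\theta\cdot x$. The sliced Wasserstein distance \cite{RPDB,Bonnotte} is given by
\[
 SW_2^2(\mu,\nu)=\int_{\Sd}W_2^2(\mu_\theta,\nu_\theta)\dd\sigma(\theta).
\]
Projecting an optimal plan shows that the \emph{sliced Wasserstein deficit}
\[
 \cD(\mu,\nu):=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)
\]
is non-negative. We study what a small deficit says about the optimal plan.

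The closest earlier work is that of Han \cite{Han}. For absolutely continuous $\mu$, he proved that $\cD(\mu,\nu)=0$ exactly when the Brenier map is $T(x)=\lambda x+b$ with $\lambda\ge0$. To quantify this he introduced the space $\cA_d=\{x\mapsto\lambda x+b:\lambda\in\R,\ b\in\R^d\}$, the ridge defect and the sliced Poincar\'e--Korn constant:
\[
 \cR_\mu(u)=\int_{\Sd}\E\Var\bigl(\theta\cdot u(X)\mid\theta\cdot X\bigr)\dd\sigma(\theta),
 \qquad
 \kspk(\mu)=\inf_{u\in{\rm Tan}_\mu\setminus\cA_d}\frac{\cR_\mu(u)}{\dist^2_{L^2(\mu)}(u,\cA_d)}.
\]
Here $X\sim\mu$, and ${\rm Tan}_\mu$ is the $L^2(\mu)$-closure of $\{\nabla\phi:\phi\in C_c^\infty(\R^d)\}$. For $T\in{\rm Tan}_\mu$ his stability theorem reads
\begin{equation}\label{eq:han}
 \dist^2_{L^2(\mu)}(T,\cA_d)\le\frac{\Lambda}{\kspk(\mu)}\,\cD(\mu,\nu),
\end{equation}
where $\Lambda$ is the essential supremum over $\theta$ of the Lipschitz constant of the monotone map $\tau_\theta$ from $\mu_\theta$ to $\nu_\theta$.

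Both parameters restrict the use of \eqref{eq:han}. Positivity of $\kspk$ is established in \cite{Han} for isotropic Gaussians and their bounded perturbations. It is asked there whether isotropic log-concave measures satisfy a dimension-free lower bound on $d\,\kspk$, with unconditional and uniformly log-concave measures proposed as first cases. As for $\Lambda$, even with a Gaussian source it is infinite for every finitely supported target with at least two atoms.

\medskip

Park and Slep\v cev \cite[Theorem 5.5]{PS} showed that the deficit is of lower order than $W_2^2$ when $\nu$ approaches a discrete measure $\mu$ in $W_\infty$. Thus a linear estimate needs some regularity of the source. The sharp H\"older comparisons between Wasserstein and sliced Wasserstein distances in \cite{CFMW,Zighem} concern the opposite regime, where slicing loses almost all of the distance. Coercivity estimates for a single transport problem without regularity of the optimal map are of H\"older type; see Ford \cite{Ford} and the references there. We do not compare the projected plans with the maps $\tau_\theta$ in $L^2$, and in this way we avoid any loss in the exponent.

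\subsection{Main results}

The letters $c,C$ denote positive universal constants; any dependence on a parameter is shown by a subscript. Write $m_\mu$ and $\Sigma_\mu$ for the mean and covariance of $\mu$, and set
\[
 s_\mu:=(\Tr\Sigma_\mu)^{1/2},\qquad \wt{x}{\mu}:=s_\mu+|x-m_\mu|.
\]
We write $v\wedge w$ for the exterior product, so that $|v\wedge w|$ is the area of the parallelogram spanned by $v$ and $w$. If $\mu$ is not carried by a line and $X_1,X_2,X_3$ are independent with law $\mu$, then
\[
 \eta_\mu:=\E\,\frac{|(X_2-X_1)\wedge(X_3-X_1)|}{\wt{X_1}{\mu}+\wt{X_2}{\mu}+\wt{X_3}{\mu}}>0 .
\]
Our first result removes absolute continuity from the rigidity theorem and makes it quantitative.

\begin{theorem}[Quantitative rigidity]\label{thm:rigidity}
Let $\mu,\nu\in\cP_2(\R^d)$ and let $\gamma$ be an optimal plan between them. If $\mu$ is not carried by a line, then
\begin{equation}\label{eq:rigidity}
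 \min_{\lambda\ge0,\ b\in\R^d}\int|y-\lambda x-b|\dd\gamma(x,y)
 \le C\,\frac{(s_\mu s_\nu)^{2/3}}{\eta_\mu}\,\bigl(d\,\cD(\mu,\nu)\bigr)^{1/3}.
\end{equation}
For arbitrary $\mu,\nu\in\cP_2(\R^d)$, the deficit vanishes if and only if one of the measures is the image of the other under a map $x\mapsto\lambda x+b$ with $\lambda\ge0$, or the two measures are carried by parallel lines.
\end{theorem}

The linear estimate involves one parameter of the source. For $\xi\in\R^d$ let $\omega_\mu(\xi)=1/\|p_\xi\|_\infty$ if $\xi\cdot X$ has a bounded density $p_\xi$, and $\omega_\mu(\xi)=0$ otherwise. For $e\in\Sd$ let $G_e$ be a standard Gaussian vector in $e^\perp$. The \emph{sliced width} of $\mu$ is
\begin{equation}\label{eq:width}
 \ell_\mu:=\sup\Bigl\{t\ge0:\ \PP\bigl(\omega_\mu(G_e)\ge t\bigr)\ge\tfrac12\ \text{ for all }e\in\Sd\Bigr\}.
\end{equation}
It is easy to estimate. By Lemma~\ref{lem:width},
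\begin{align}
 \ell_\mu&\ge\frac{\sqrt{d-1}}{4L}
 &&\text{if every $\mu_\theta$ has a density bounded by $L$},\label{eq:width-L}\\
 \ell_\mu&\ge\frac14\bigl(\Tr\Sigma_\mu-\|\Sigma_\mu\|_{\op}\bigr)^{1/2}
 &&\text{if $\mu$ is log-concave}.\label{eq:width-lc}
\end{align}
Throughout, a log-concave measure is one with a log-concave density on $\R^d$. It is isotropic if $m_\mu=0$ and $\Sigma_\mu=I_d$. The following is the main result of the paper.

\begin{theorem}[Stability for arbitrary targets]\label{thm:stability}
Let $\mu\in\cP_2(\R^d)$ satisfy $\ell_\mu>0$. Let $\nu\in\cP_2(\R^d)$ be any measure other than a Dirac mass, and let $\gamma$ be an optimal plan from $\mu$ to $\nu$. There are $\lambda\ge0$ and $b\in\R^d$ such that
\begin{equation}\label{eq:stability}
 \int\frac{|y-\lambda x-b|^2}{\wt{x}{\mu}^2\,\wt{y}{\nu}}\dd\gamma(x,y)
 \le\frac{C}{\ell_\mu^3}\,d\,\cD(\mu,\nu).
\end{equation}
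\end{theorem}

No spectral gap is assumed, and the target only needs a second moment. The factor $d$ is the normalization of the spherical average; it is also present in \eqref{eq:han}, since $\kspk\le1/d$. The theorem has the following unweighted consequences.

\begin{corollary}[Unweighted estimates]\label{cor:unweighted}
Let $\mu,\nu,\gamma$ be as in Theorem~\ref{thm:stability}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu$ and $\nu$ are supported in balls of radii $R_\mu$ and $R_\nu$, then
\[
 \min_{\lambda\ge0,\ b}\int|y-\lambda x-b|^2\dd\gamma\le C\,\frac{R_\mu^2R_\nu}{\ell_\mu^3}\,d\,\cD(\mu,\nu).
\]
\item If $\mu$ is log-concave and $T$ is the Brenier map, then for $1\le p<4/3$,
\[
 \dist^2_{L^p(\mu)}(T,\cA_d)\le C_p\,\cE,
 \qquad
 \cE:=\Bigl(1-\frac{\|\Sigma_\mu\|_{\op}}{\Tr\Sigma_\mu}\Bigr)^{-3/2}\,\frac{s_\nu}{s_\mu}\;d\,\cD(\mu,\nu).
\]
\item If both measures are log-concave and $\cE>0$, then $\dist^2_{L^2(\mu)}(T,\cA_d)\le C\,\cE\log^3(2+s_\nu^2/\cE)$.
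\end{enumerate}
\end{corollary}

For example, if $\mu$ is uniform on $[-1,1]^d$ and $\nu$ is any probability measure on this cube, then
\[
 \dist^2_{L^2(\mu)}(T,\cA_d)\le C\bigl(W_2^2(\mu,\nu)-d\,SW_2^2(\mu,\nu)\bigr).
\]
In (b) and (c) the role of $\Lambda$ is played by the ratio $s_\nu/s_\mu$, which is always finite and never exceeds $\Lambda$.

\paragraph*{The SPK question.}
Linearizing at the identity gives a weighted SPK inequality. It holds for all vector fields, whether or not they are gradients.

\begin{theorem}[Weighted SPK inequality]\label{thm:spk}
If $\mu\in\cP_2(\R^d)$ and $\ell_\mu>0$, then for every $u\in L^2(\mu;\R^d)$,
\begin{equation}\label{eq:spk}
 \inf_{\psi\in\cA_d}\int\frac{|u-\psi|^2}{\wt{x}{\mu}^3}\dd\mu\le\frac{C}{\ell_\mu^3}\,d\,\cR_\mu(u).
\end{equation}
In particular, $d\,\kspk(\mu)\ge c\,(\ell_\mu/R)^3$ if $\mu$ is supported in a ball of radius $R$, and every isotropic log-concave measure satisfies
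\[
 \inf_{\psi\in\cA_d}\int\frac{|u-\psi|^2}{(1+|x|/\sqrt d)^3}\dd\mu\le C\,d\,\cR_\mu(u).
\]
\end{theorem}

Thus Han's question has a positive answer for isotropic log-concave measures supported in a ball of radius $O(\sqrt d)$, such as the uniform measures on cubes and Euclidean balls. In general the answer is negative, already in the plane.

\begin{theorem}[Isotropic log-concave obstruction]\label{thm:obstruction}
For every $d\ge2$ there is an isotropic probability measure $\mu=e^{-V}\dd x$ on $\R^d$, with $V$ finite and even in each coordinate and with $V-|x|^2/4$ convex, such that
\[
 \kspk(\mu)=0 .
\]
More precisely, there are $\phi_n\in C_c^\infty(\R^d)$ with $\nabla\phi_n\notin\cA_d$ such that, for every $0\le\beta<3$,
\[
 \cR_\mu(\nabla\phi_n)\Big/\inf_{\psi\in\cA_d}\int\frac{|\nabla\phi_n-\psi|^2}{(1+|x|)^{\beta}}\dd\mu\ \longrightarrow\ 0 .
\]
\end{theorem}

Proposition~\ref{prop:sharp} shows that the exponent $1/3$ in \eqref{eq:rigidity} and the threshold $4/3$ in Corollary~\ref{cor:unweighted} are optimal. So are the power of $\cD$, the power of $\ell_\mu$ and the total degree of the weight in \eqref{eq:stability}. In particular the weight cannot be removed, even if one assumes $\Lambda\le2$.

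\paragraph*{Method.}
We bound the deficit from below by the angles between corresponding chords $x-x'$ and $y-y'$ of the plan. Exchanging two points gives the cube of the angle. To obtain its square we use the classical covariance formula for Gini's mean difference, which underlies the Gini correlation of Schechtman and Yitzhaki \cite{SY}. A four-point inequality then recovers a homothety from the angles. The passage from parallel chords to homotheties follows the qualitative three-point argument of \cite{Han}. For finite point sets, related estimates occur in the recovery of locations from pairwise directions \cite{OSB,HLV}. Our proofs use no Poincar\'e inequality, and so do not depend on the recent work on the KLS conjecture \cite{BKL}.

\paragraph{Further research.}
We have not optimized the universal constants. For a Gaussian source and finite $\Lambda$, the unweighted bound \eqref{eq:han} with Han's explicit constant is not implied by our results. We do not know whether the logarithm in Corollary~\ref{cor:unweighted}(c) is needed, and we do not treat the Grassmannian deficits of \cite{Han}.

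\paragraph{Organization.}
Theorem~\ref{thm:rigidity} is proved in Section~\ref{sec:rigidity}. Section~\ref{sec:stability} contains the proofs of Theorem~\ref{thm:stability} and Corollary~\ref{cor:unweighted}, and Section~\ref{sec:spk} that of Theorem~\ref{thm:spk}. The counterexample and the optimality statements are in Section~\ref{sec:examples}.

\section{Rigidity for arbitrary measures}\label{sec:rigidity}

The proof of Theorem~\ref{thm:rigidity} has two steps. A small deficit forces corresponding chords to be nearly parallel on average. Nearly parallel chords to the vertices of one triangle then determine a homothety.

\subsection{The deficit of a coupling}

For real random variables $A,B\in L^2$ put
\[
 g(A,B):=\E|A-B|^2-W_2^2(\Law A,\Law B)\ge0 .
\]
For any coupling $\gamma$ of $\mu$ and $\nu$, optimal or not, take $Z=(X,Y)\sim\gamma$ and define
\[
 \cD(\gamma):=\int_{\Sd}g(\theta\cdot X,\theta\cdot Y)\dd\sigma(\theta)=\frac1d\,\E|X-Y|^2-SW_2^2(\mu,\nu).
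\]
Then $\cD(\gamma)\ge\cD(\mu,\nu)$, with equality for optimal plans. We shall prove \eqref{eq:rigidity} and \eqref{eq:stability} for \emph{every} coupling, with $\cD(\gamma)$ on the right-hand side. If $G$ is a standard Gaussian vector in $\R^d$, homogeneity gives
\begin{equation}\label{eq:gaussian-average}
 d\,\cD(\gamma)=\E_G\,g(G\cdot X,G\cdot Y),
\end{equation}
where $g$ is computed with $G$ held fixed.

For $z=(x,y)$ and $z'=(x',y')$, let $\alpha(z,z')\in[0,\pi]$ be the angle between $x-x'$ and $y-y'$, with $\alpha=0$ if either vector vanishes. Set
\[
 q(z,z'):=|x-x'|\,|y-y'|\,\alpha(z,z'),
 \qquad\text{so that}\qquad
 |(x-x')\wedge(y-y')|\le q(z,z').
\]
Below, $Z'=(X',Y')$ and $(A',B')$ are independent copies of $Z$ and $(A,B)$.

\begin{lemma}[Cubic chord estimate]\label{lem:cubic}
Every coupling satisfies
\[
 d\,\cD(\gamma)\ge c\,\E\bigl[|X-X'|\,|Y-Y'|\,\alpha(Z,Z')^3\bigr].
\]
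\end{lemma}

\begin{proof}
Let $I=\{(A-A')(B-B')<0\}$. Put $\tilde B=B'$ on $I$ and $\tilde B=B$ elsewhere. The event $I$ is invariant under exchanging the two copies, so $\tilde B$ has the law of $B$. Hence
\begin{equation}\label{eq:swap}
 g(A,B)\ge2\,\E[A(\tilde B-B)]=2\,\E[A(B'-B)\one_I]=\E\bigl[|A-A'|\,|B-B'|\,\one_I\bigr].
\end{equation}

Fix non-zero vectors $v,w$ at angle $\alpha$, and a plane $P$ containing them. Write
\begin{equation}\label{eq:polar}
 G=Rn+G'',
\end{equation}
where $R$ has density $re^{-r^2/2}$ on $(0,\infty)$, $n$ is uniform on the unit circle of $P$, $G''$ is standard Gaussian in $P^\perp$, and the three are independent. The set of $n$ with $(n\cdot v)(n\cdot w)<0$ consists of two arcs of length $\alpha$. Each has an arc-length parameter $t\in(0,\alpha)$ for which
\begin{equation}\label{eq:arcs}
 |n\cdot w|=|w|\sin t,\qquad|n\cdot v|=|v|\sin(\alpha-t).
\end{equation}
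Since $\E R^2=2$, the negative part of $(G\cdot v)(G\cdot w)$ has expectation
\[
 \frac2\pi|v||w|\int_0^\alpha\sin t\,\sin(\alpha-t)\dd t
 =\frac{|v||w|}{\pi}(\sin\alpha-\alpha\cos\alpha)\ge c\,|v||w|\,\alpha^3 .
\]
Insert \eqref{eq:swap} in \eqref{eq:gaussian-average} and use Fubini's theorem, with $v=X-X'$ and $w=Y-Y'$.
\end{proof}

\subsection{A four-point inequality}

The next lemma loses only one power of the height of the triangle, however thin the triangle is. This is what gives the optimal power of $\ell_\mu$ in Theorem~\ref{thm:stability}.

\begin{lemma}[A homothety from three anchors]\label{lem:four}
Let $z_i=(x_i,y_i)\in\R^d\times\R^d$, $i=1,2,3$, with $x_1,x_2,x_3$ not collinear. Let $a$ be the longest side of the triangle $x_1x_2x_3$ and $h$ the height over that side, which is the smallest of the three heights. There are $\lambda\ge0$ and $b\in\R^d$ such that, for every $z=(x,y)$,
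\[
 h\,|y-\lambda x-b|\le7\Bigl(\sum_{i}q(z,z_i)+\frac{r}{a}\sum_{i<j}q(z_i,z_j)\Bigr),
 \qquad r:=\diam\{x,x_1,x_2,x_3\}.
\]
\end{lemma}

\begin{proof}
Relabel and translate so that $x_1=y_1=0$ and $|x_2|=a$. Take $\lambda=|y_2|/a$ and $b=0$, and put $w=y-\lambda x$, $w_i=y_i-\lambda x_i$. Abbreviate
\[
 q_i=q(z,z_i),\qquad q_{ij}=q(z_i,z_j),\qquad Q=\sum_{i<j}q_{ij},\qquad M=\sum_iq_i+\frac raQ .
\]
The vectors $y_2$ and $\lambda x_2$ have equal length, so $|w_2|\le|y_2|\,\alpha(z_1,z_2)=q_{12}/a$.

We have $|(x-x_i)\wedge(w-w_i)|\le q_i$; in particular $|x\wedge w|\le q_1$. The identity
\[
 x_i\wedge w=x\wedge w-(x-x_i)\wedge(w-w_i)-(x-x_i)\wedge w_i
\]
therefore gives
\begin{equation}\label{eq:anchor}
 |x_i\wedge w|\le q_1+q_i+|(x-x_i)\wedge w_i|,\qquad i=2,3.
\end{equation}
Split every vector as $v=v^\parallel+v^\perp$, parallel and orthogonal to $x_2$. Then $|x_3^\perp|=h\le|x_3|\le a\le r$. For any $u,v$ we have $|v\wedge u^\parallel|=|v^\perp||u^\parallel|$, and hence
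\begin{equation}\label{eq:wedge}
 \bigl|\,|v\wedge u|-|v^\perp||u^\parallel|\,\bigr|\le|v|\,|u^\perp|.
\end{equation}

The orthogonal component of $w$ is controlled by \eqref{eq:anchor} with $i=2$:
\begin{equation}\label{eq:perp}
 a|w^\perp|\le q_1+q_2+\frac ra\,q_{12}\le M .
\end{equation}
For the particular point $z=z_3$ we have $r=a$. The first inequality in \eqref{eq:perp}, followed by \eqref{eq:wedge}, then yields
\begin{equation}\label{eq:third}
 a|w_3^\perp|\le Q,\qquad h|w_3^\parallel|\le|x_3\wedge w_3|+a|w_3^\perp|\le2Q .
\end{equation}

To bound $w^\parallel$ for general $z$ we distinguish two cases. If $|x^\perp|\ge hr/a$, then \eqref{eq:wedge} and \eqref{eq:perp} give
\[
 \frac{hr}{a}|w^\parallel|\le|x\wedge w|+r|w^\perp|\le q_1+\frac raM,
\]
so $h|w^\parallel|\le2M$. If $|x^\perp|<hr/a$, then $|(x-x_3)^\perp|\le2hr/a$, and \eqref{eq:wedge} and \eqref{eq:third} give
\[
 |(x-x_3)\wedge w_3|\le\frac{2hr}{a}|w_3^\parallel|+r|w_3^\perp|\le\frac{5r}{a}Q .
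\]
By \eqref{eq:anchor} we get $|x_3\wedge w|\le5M$, and so $h|w^\parallel|\le|x_3\wedge w|+a|w^\perp|\le6M$. In both cases $h|w|\le h|w^\parallel|+a|w^\perp|\le7M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Suppose that $\mu$ is not carried by a line, and let $\Delta$ be the left-hand side of \eqref{eq:rigidity}. The minimum exists because the maps $\lambda x+b$ with $\lambda\ge0$ form a closed subset of a finite-dimensional subspace of $L^1(\gamma;\R^d)$.

Given anchors as in Lemma~\ref{lem:four}, put $N=\sum_i\wt{x_i}{\mu}$. Then $a\le N$ and $\int r\dd\gamma\le N$. Integrate the inequality of the lemma in $z$ and multiply by $a/N$. Since $ah=|(x_2-x_1)\wedge(x_3-x_1)|$, we obtain
\[
 \frac{|(x_2-x_1)\wedge(x_3-x_1)|}{N}\,\Delta\le7\Bigl(\sum_i\int q(z,z_i)\dd\gamma(z)+\sum_{i<j}q(z_i,z_j)\Bigr).
\]
This is trivially true for collinear anchors as well. Averaging over $\gamma^{\otimes3}$ gives $\eta_\mu\Delta\le42\,\E q(Z,Z')$. By H\"older's inequality and Lemma~\ref{lem:cubic},
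\[
 \E q(Z,Z')\le\bigl(\E|X-X'||Y-Y'|\bigr)^{2/3}\bigl(Cd\,\cD(\gamma)\bigr)^{1/3}
 \le(2s_\mu s_\nu)^{2/3}\bigl(Cd\,\cD(\gamma)\bigr)^{1/3}.
\]
This proves \eqref{eq:rigidity}.

Now let $\mu$ be arbitrary and $\cD(\mu,\nu)=0$. If $\mu$ is not carried by a line, \eqref{eq:rigidity} shows that $\nu$ is a homothetic image of $\mu$. If $\mu$ is a Dirac mass, it is the image of $\nu$ under a constant map. In the remaining case $\mu$ is carried by a line with direction $e$ and is not a Dirac mass. By Lemma~\ref{lem:cubic} and continuity, $(x-x')\wedge(y-y')=0$ for all $(x,y),(x',y')$ in the support of $\gamma$. Thus $y-y'\in\R e$ if $x\ne x'$. If $x=x'$, the same follows by comparison with a third point of the support having a different first component. Hence $\nu$ is carried by a line with direction $e$.

Conversely, let $\gamma$ be the coupling induced by the homothety, or the monotone coupling along the common direction of the two lines. All its one-dimensional projections are monotone, hence optimal. So $0\le\cD(\mu,\nu)\le\cD(\gamma)=0$.
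\end{proof}

\section{The sliced width and stability}\label{sec:stability}

The sliced width enters the proof of Theorem~\ref{thm:stability} twice. It keeps random triangles from being too flat, and it improves the cube of the angle in Lemma~\ref{lem:cubic} to a square.

\subsection{Properties of the sliced width}

The function $\omega_\mu$ is even and positively $1$-homogeneous. It is Borel measurable, since $1/\omega_\mu(\xi)$ is the supremum, over bounded open intervals $I$, of the lower semicontinuous functions $\xi\mapsto\PP(\xi\cdot X\in I)/|I|$.

We use two classical facts; see \cite{BC}. A real random variable $A$ with density $p$ satisfies $\|p\|_\infty^2\Var A\ge1/12$. If $p$ is log-concave, then also $\|p\|_\infty^2\Var A\le1$.

\begin{lemma}[Size of the sliced width]\label{lem:width}
For every $\mu\in\cP_2(\R^d)$ we have $\ell_\mu^2\le24(\Tr\Sigma_\mu-\|\Sigma_\mu\|_{\op})$, and the supremum in \eqref{eq:width} is attained. Moreover \eqref{eq:width-L} and \eqref{eq:width-lc} hold.
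\end{lemma}

\begin{proof}
If $t$ is admissible in \eqref{eq:width} and $e$ is a top eigenvector of $\Sigma_\mu$, then
\[
 t^2/2\le\E\,\omega_\mu(G_e)^2\le12\,\E[G_e\cdot\Sigma_\mu G_e]=12(\Tr\Sigma_\mu-\|\Sigma_\mu\|_{\op}).
\]
The supremum is attained because $t\mapsto\PP(\omega_\mu(G_e)\ge t)$ is left-continuous.

For the lower bounds, suppose that $\omega_\mu(\xi)^2\ge\xi\cdot S\xi$ for all $\xi$, with $S$ positive definite. This holds with $S=L^{-2}I_d$ in the case \eqref{eq:width-L}. It holds with $S=\Sigma_\mu$ in the case \eqref{eq:width-lc}, because marginals of log-concave measures are log-concave. In law, $G_e\cdot SG_e=(\Tr S-e\cdot Se)\,U$, where $U=\sum a_i\zeta_i^2$, the $\zeta_i$ are independent standard normal variables, $a_i\ge0$ and $\sum a_i=1$. By Markov's inequality,
\[
 \PP(U\le1/16)\le\E\exp(1-16U)=\exp(1)\prod_i(1+32a_i)^{-1/2}\le\frac{\exp(1)}{\sqrt{33}}<\frac12 .
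\]
Hence $\ell_\mu^2\ge(\Tr S-\|S\|_{\op})/16$.
\end{proof}

\begin{lemma}[Mass near a line]\label{lem:tube}
If $\ell_\mu>0$, the closed $t$-neighbourhood $N_t$ of any affine line satisfies $\mu(N_t)\le16\,t/\ell_\mu$.
\end{lemma}

\begin{proof}
Let the line be $x_0+\R e$ and let $t>0$. For $x\in N_t$ the variable $G_e\cdot(x-x_0)$ is centered with variance at most $t^2$. By Chebyshev's inequality and \eqref{eq:width}, the event
\[
 \bigl\{\omega_\mu(G_e)\ge\ell_\mu,\ |G_e\cdot(x-x_0)|\le2t\bigr\}
\]
has probability at least $1/4$. For each fixed value of $G_e$, the set of $x$ for which it occurs has $\mu$-measure at most $4t/\ell_\mu$. Fubini's theorem gives $\mu(N_t)/4\le4t/\ell_\mu$.
\end{proof}

\subsection{A Gini bound in one dimension}

The following estimate takes the place of the Fenchel-gap lemma of \cite{Han}. It assumes nothing about the law of $B$. Compared with \eqref{eq:swap}, the factor $|A-A'|$ is replaced by a constant.

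\begin{lemma}[Optimality gap and inverted pairs]\label{lem:gini}
Let $A,B\in L^2$, and suppose that $A$ has a density bounded by $1/\omega$. Then
\[
 g(A,B)\ge\omega\,\E\bigl[|B-B'|\,\one_{\{(A-A')(B-B')<0\}}\bigr].
\]
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $A$, and let $\tilde B=\tau(A)$, where $\tau$ is the monotone map from $\Law A$ to $\Law B$. Monotone couplings maximize correlation, so $\E[f(A)(\tilde B-B)]\ge0$ for every non-decreasing $f$ with $f(A)\in L^2$. By the density bound, $f(t)=t-\omega F(t)$ is non-decreasing. Therefore
\begin{equation}\label{eq:gini-step}
 g(A,B)=2\,\E[A(\tilde B-B)]\ge2\omega\,\E[F(A)(\tilde B-B)].
\end{equation}
By symmetry and independence,
\[
 \E[(B-B')\operatorname{sgn}(A-A')]=2\,\E[B(2F(A)-1)].
\]
Since $\tau$ is non-decreasing and $\tilde B$ has the law of $B$, the same identity for the pair $(A,\tilde B)$ reads $\E|B-B'|=2\,\E[\tilde B(2F(A)-1)]$. Subtracting, and using that $A\ne A'$ almost surely, we get
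\[
 4\,\E[F(A)(\tilde B-B)]=2\,\E\bigl[|B-B'|\,\one_{\{(A-A')(B-B')<0\}}\bigr].
\]
Insert this in \eqref{eq:gini-step}.
\end{proof}

\begin{proposition}[Quadratic chord estimate]\label{prop:quadratic}
Put $J(z,z'):=|y-y'|\,\alpha(z,z')^2$. Every coupling $\gamma$ of $\mu$ and $\nu$ satisfies
\[
 d\,\cD(\gamma)\ge c\,\ell_\mu\,\E J(Z,Z').
\]
\end{proposition}

\begin{proof}
By \eqref{eq:gaussian-average}, Lemma~\ref{lem:gini} and Fubini's theorem, it suffices to show that
\begin{equation}\label{eq:lune}
 \E\bigl[\omega_\mu(G)\,|G\cdot w|\,\one_{\{(G\cdot v)(G\cdot w)<0\}}\bigr]\ge c\,\ell_\mu\,|w|\,\alpha^2
\end{equation}
for non-zero vectors $v,w$ at angle $\alpha$. Use the decomposition \eqref{eq:polar} and fix $n$. Let $e$ be a unit vector of $P$ orthogonal to $n$, and let $\zeta$ be a standard normal variable independent of $G''$. Then $\zeta n+G''$ has the law of $G_e$. Since $\omega_\mu$ is even and $G''$ is symmetric,
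\[
 \E\bigl[R\,\omega_\mu(Rn+G'')\bigr]
 =\int_0^\infty r^2\exp(-r^2/2)\,\E\,\omega_\mu(rn+G'')\dd r
 =\sqrt{\frac\pi2}\;\E\bigl[\zeta^2\,\omega_\mu(\zeta n+G'')\bigr].
\]
We have $\PP(|\zeta|<1/4)<1/4$. So the inequalities $|\zeta|\ge1/4$ and $\omega_\mu(\zeta n+G'')\ge\ell_\mu$ hold together with probability at least $1/4$, and the last display is at least $\ell_\mu/64$, for every $n$. Integrating over the two arcs in \eqref{eq:arcs}, we see that the left-hand side of \eqref{eq:lune} is at least
\[
 \frac{\ell_\mu}{64}\cdot\frac{|w|}{\pi}\int_0^\alpha\sin t\dd t
 =\frac{\ell_\mu|w|}{64\pi}(1-\cos\alpha)\ge c\,\ell_\mu|w|\,\alpha^2 .\qedhere
\]
\end{proof}

\subsection{Stability for arbitrary targets}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let $\gamma$ be any coupling of $\mu$ and $\nu$, and put $\bar J=\E J(Z,Z')$. Take independent anchors $Z_i=(X_i,Y_i)\sim\gamma$, $i=1,2,3$.

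By Lemma~\ref{lem:tube}, $\mu$ gives no mass to lines, and the smallest height $h$ of the triangle $X_1X_2X_3$ satisfies $\PP(h\le t)\le48\,t/\ell_\mu$. Together with Chebyshev's inequality, this shows that the conditions
\begin{equation}\label{eq:good}
 h\ge\frac{\ell_\mu}{192},\qquad|X_i-m_\mu|\le5s_\mu,\qquad|Y_i-m_\nu|\le5s_\nu\qquad(i=1,2,3)
\end{equation}
hold with probability at least $1-\frac14-\frac6{25}>\frac12$. The non-negative random variable
\[
 S=\sum_i\int J(z,Z_i)\dd\gamma(z)+\sum_{i<j}J(Z_i,Z_j)
\]
has mean $6\bar J$. Hence there is a realization $z_1,z_2,z_3$ satisfying both \eqref{eq:good} and $S\le12\bar J$. Fix it, and let $\lambda,b$ be given by Lemma~\ref{lem:four}.

For every $z=(x,y)$, \eqref{eq:good} implies
\[
 r\le10\wt{x}{\mu},\qquad\diam\{y,y_1,y_2,y_3\}\le10\wt{y}{\nu}.
\]
Note that $q(z,z')^2=|x-x'|^2\,|y-y'|\,J(z,z')$, that $|x-x_i|\le r$, and that $|x_i-x_j|\le a$. Therefore
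\[
 q(z,z_i)^2\le10^3\wt{x}{\mu}^2\wt{y}{\nu}\,J(z,z_i),
 \qquad
 \frac{r^2}{a^2}\,q(z_i,z_j)^2\le10^3\wt{x}{\mu}^2\wt{y}{\nu}\,J(z_i,z_j).
\]
Squaring the inequality of Lemma~\ref{lem:four} gives
\[
 h^2\,\frac{|y-\lambda x-b|^2}{\wt{x}{\mu}^2\wt{y}{\nu}}\le C\Bigl(\sum_iJ(z,z_i)+\sum_{i<j}J(z_i,z_j)\Bigr).
\]
We integrate in $z$ and apply Proposition~\ref{prop:quadratic}:
\begin{equation}\label{eq:stability-coupling}
 \int\frac{|y-\lambda x-b|^2}{\wt{x}{\mu}^2\wt{y}{\nu}}\dd\gamma
 \le\frac{C\bar J}{\ell_\mu^2}\le\frac{C}{\ell_\mu^3}\,d\,\cD(\gamma).
\end{equation}
For an optimal plan this is \eqref{eq:stability}.
\end{proof}

\begin{remark}[General absolutely continuous sources]
If $\gamma_0$ is a probability measure with $m\gamma_0\le\gamma$, then $m\,\cD(\gamma_0)\le\cD(\gamma)$ by the joint convexity of $W_2^2$. Let $\mu$ have any density $\varrho$, and condition $\gamma$ on $\{|x|\le R,\ \varrho(x)\le R\}$ for large $R$. The new source has uniformly bounded projected densities, so \eqref{eq:stability-coupling} applies to it. Thus every source covered by the rigidity theorem of \cite{Han} satisfies a linear estimate on each set of an exhausting family.
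\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:unweighted}]
In (a) we have $\wt{x}{\mu}\le3R_\mu$ and $\wt{y}{\nu}\le3R_\nu$ on the supports, and the claim follows from \eqref{eq:stability}.

Let $\mu$ be log-concave; all norms below are taken with respect to $\mu$. With $\lambda,b$ from Theorem~\ref{thm:stability}, set
\[
 w(x)=T(x)-\lambda x-b,\qquad\Phi(x)=\frac{\wt{x}{\mu}^2\,\wt{T(x)}{\nu}}{s_\mu^2\,s_\nu}.
\]
By \eqref{eq:stability} and \eqref{eq:width-lc}, $\int|w|^2\Phi^{-1}\dd\mu\le C\cE$. Borell's lemma \cite{Borell} gives $\|\wt{x}{\mu}\|_k\le Cks_\mu$ for all $k\ge1$, and clearly $\|\wt{T}{\nu}\|_2\le2s_\nu$. So $\|\Phi\|_k\le C_k$ for $1\le k<2$. If $p<4/3$, then $k=p/(2-p)<2$, and H\"older's inequality proves (b):
\[
 \|w\|_p^2\le\|\Phi\|_{p/(2-p)}\int|w|^2\Phi^{-1}\dd\mu\le C_p\,\cE .
\]

For (c), Borell's lemma applies to $\nu$ as well, so $\|\Phi\|_k\le Ck^3$ for all $k\ge1$. Let $v$ be the component of $T$ orthogonal to $\cA_d$ in $L^2(\mu)$. Then $v=T-m_\nu-\lambda_0(x-m_\mu)$ with $|\lambda_0|\le s_\nu/s_\mu$, so $\|v\|_4\le Cs_\nu$. Since $\|v\|_2^2=\int v\cdot w\dd\mu$, the Cauchy--Schwarz and H\"older inequalities give, for $k\ge2$,
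\[
 \|v\|_2^4\le C\cE\int|v|^2\Phi\dd\mu\le C\cE\,k^3\,\|v\|_2^{2-4/k}\,\|v\|_4^{4/k}.
\]
We may assume $\|v\|_2^2\ge\cE$. Then $\|v\|_2^2\le C\cE k^3(s_\nu^2/\cE)^{2/k}$, and we choose $k=3\log(2+s_\nu^2/\cE)$.
\end{proof}

\section{The weighted SPK inequality}\label{sec:spk}

In \cite{Han} stability is deduced from the SPK inequality. Here the implication goes the other way. The first part of the next lemma rests on the usual duality bound for a Wasserstein metric derivative (cf.\ \cite[Chapter 8]{AGS}); for a linear field and a planar Gaussian measure the limit is computed in \cite[Section 5.3]{Han}.

\begin{lemma}[Linearization at the identity]\label{lem:linear}
Suppose that $\mu\in\cP_2(\R^d)$ is not a Dirac mass, and let $u\in L^2(\mu;\R^d)$. Let $\gamma_t$ be the law of $(X,X+tu(X))$ and $\nu_t$ its second marginal. Then
\begin{equation}\label{eq:lin-deficit}
 \limsup_{t\downarrow0}t^{-2}\cD(\gamma_t)\le\cR_\mu(u),
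\end{equation}
and, for all $\beta_1,\beta_2\ge0$,
\begin{equation}\label{eq:lin-dist}
 \lim_{t\downarrow0}t^{-2}\inf_{\psi\in\cA_d}\int\frac{|y-\psi(x)|^2}{\wt{x}{\mu}^{\beta_1}\wt{y}{\nu_t}^{\beta_2}}\dd\gamma_t
 =\inf_{\psi\in\cA_d}\int\frac{|u-\psi|^2}{\wt{x}{\mu}^{\beta_1+\beta_2}}\dd\mu .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$, and put $A=\theta\cdot X$, $U=\theta\cdot u(X)$ and $\delta_t=W_2(\Law A,\Law(A+tU))\le t\|U\|_2$. Let $f\in C_c^\infty(\R)$ have primitive $F$. Expand $\E F(A+tU)-\E F(A)$ by Taylor's formula, once along the given coupling and once along an optimal one. This gives
\[
 t\,\E[f(A)U]\le\|f(A)\|_2\,\delta_t+\|f'\|_\infty\,t^2\|U\|_2^2 .
\]
Since $C_c^\infty(\R)$ is dense in $L^2(\mu_\theta)$, it follows that $\liminf_{t\downarrow0}\delta_t/t\ge\|\E[U\mid A]\|_2$. Thus
\[
 \limsup_{t\downarrow0}t^{-2}g(A,A+tU)\le\|U\|_2^2-\|\E[U\mid A]\|_2^2=\E\Var(U\mid A).
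\]
As $t^{-2}g(A,A+tU)\le\|u\|_{L^2(\mu)}^2$, the reverse Fatou lemma in $\theta$ proves \eqref{eq:lin-deficit}.

The space $\cA_d$ is linear and contains the identity. So the expression under the limit in \eqref{eq:lin-dist} equals
\[
 \inf_{\lambda\in\R,\ b\in\R^d}\int|u(x)-\lambda x-b|^2\,\wt{x}{\mu}^{-\beta_1}\wt{x+tu(x)}{\nu_t}^{-\beta_2}\dd\mu(x).
\]
We have $m_{\nu_t}\to m_\mu$ and $s_{\nu_t}\to s_\mu>0$. The weights are therefore uniformly bounded for small $t$, and they converge pointwise to $\wt{x}{\mu}^{-\beta_1-\beta_2}$. The integral is a quadratic polynomial in $(\lambda,b)$ whose coefficients converge. The quadratic part of the limit is positive definite because $\mu$ is not a Dirac mass. Hence the minima converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spk}]
Apply \eqref{eq:stability-coupling} to $\gamma_t$, divide by $t^2$, and use Lemma~\ref{lem:linear} with $(\beta_1,\beta_2)=(2,1)$. This proves \eqref{eq:spk}. If $\mu$ is supported in a ball of radius $R$, then $\wt{x}{\mu}\le3R$ on its support. If $\mu$ is isotropic and log-concave, then $\wt{x}{\mu}=\sqrt d+|x|$ and $\ell_\mu\ge\sqrt{d-1}/4$. The two special cases follow.
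\end{proof}

\section{Counterexamples and sharpness}\label{sec:examples}

\subsection{Thin cones}

On a thin cone, most projections almost determine the axial coordinate, so some non-affine fields have a small ridge defect. Isotropy does not rule out such cones far from the origin. Write $x=(x_1,\bar x)\in\R\times\R^{d-1}$, and put
\[
 \Gamma(\eps)=\{x:|\bar x|\le\eps x_1\},\qquad\Gamma(\eps,r)=\Gamma(\eps)\cap\{x_1\le4r\}.
\]

\begin{lemma}[A test field near a sharp tip]\label{lem:cone}
There is $\eps_d\in(0,1/4)$ with the following property. Let $0<\eps\le\eps_d$, $r>0$, $p\in\R^d$, and put $\Gamma=p+\Gamma(\eps)$ and $Q=p+\Gamma(\eps,r)$. Suppose that $\mu\in\cP_2(\R^d)$ has a density $\varrho$ with
\begin{equation}\label{eq:cone-hyp}
 0<\sup_Q\varrho\le2\inf_Q\varrho,\qquad\mu(\R^d\setminus\Gamma)\le\eps^3\mu(Q).
\end{equation}
Then there is $\phi\in C_c^\infty(\R^d)$ such that
\[
 \cR_\mu(\nabla\phi)\le C_d\,\eps^3\mu(Q),
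 \qquad
 \inf_{\psi\in\cA_d}\int_Q|\nabla\phi-\psi|^2\dd\mu\ge c_d\,\mu(Q).
\]
\end{lemma}

\begin{proof}
Translations and dilations preserve gradients, ridge functions and $\cA_d$, so we may take $p=0$ and $r=1$. Fix a non-zero $H\in C_c^\infty((1,2))$ and put $f=H'$. Fix $\chi\in C_c^\infty(\R^{d-1})$ equal to $1$ on the unit ball. Let
\[
 \phi(x)=\chi(\bar x)\Bigl(H(x_1)+\tfrac12f'(x_1)|\bar x|^2\Bigr),\qquad u=\nabla\phi .
\]
The field $u$ is bounded and does not depend on $\eps$. On $\Gamma$ it equals
\[
 u(x)=\Bigl(f(x_1)+\tfrac12f''(x_1)|\bar x|^2,\ f'(x_1)\,\bar x\Bigr).
\]

If $|\theta_1|\ge2\eps$, compare $\theta\cdot u$ with the bounded ridge function $\theta_1f(\theta\cdot x/\theta_1)$. For $x\in\Gamma$ put $t=\bar\theta\cdot\bar x/\theta_1$, so that $|t|\le\eps x_1/|\theta_1|\le x_1/2$. The difference of the two functions at $x$ is
\[
 \theta_1\bigl(f(x_1)+tf'(x_1)-f(x_1+t)\bigr)+\tfrac12\theta_1f''(x_1)|\bar x|^2 .
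\]
It vanishes on $\Gamma\setminus Q$, and on $Q$ its absolute value is at most $C\eps^2/|\theta_1|$. If $|\theta_1|<2\eps$, compare $\theta\cdot u$ with $0$. The difference again vanishes on $\Gamma\setminus Q$, and on $Q$ it is at most $C\eps$ in absolute value. In both cases it is bounded by $C_d$ outside $\Gamma$. Conditional expectation is the best approximation by a ridge function, so
\[
 \cR_\mu(u)\le C\mu(Q)\int_{\Sd}\min\Bigl(\eps^2,\frac{\eps^4}{\theta_1^2}\Bigr)\dd\sigma(\theta)+C_d\,\mu(\R^d\setminus\Gamma)\le C_d\,\eps^3\mu(Q).
\]
Here we used that $\theta_1$ has a density bounded by $C_d$ on $[-1/2,1/2]$.

On $Q$, the first component of $u-\lambda x-b$ is $f(x_1)-\lambda x_1-b_1+O(\eps^2)$. By \eqref{eq:cone-hyp}, the law of $x_1$ under $\mu(\,\cdot\mid Q)$ has density at least $\frac12d\,4^{-d}t^{d-1}$ on $(0,4)$. As $f$ is not affine on $(0,4)$, its $L^2$ distance from the affine functions with respect to this law is at least $c_d$. The lower bound follows if $\eps_d$ is small enough.
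\end{proof}

\subsection{An isotropic log-concave counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:obstruction}]
Consider the double cones
\[
 K_n=\Bigl\{x:\ \frac{|x_1|}{2^n}+\frac{|\bar x|}{n}\le1\Bigr\},\qquad p_n=(-2^n,0),\qquad\eps_n=n2^{-n}.
\]
They are convex and increase to $\R^d$. For $r\le1/4$ we have
\[
 p_n+\Gamma(\eps_n,r)\subset K_n\subset p_n+\Gamma(\eps_n).
\]

Fix a large integer $N$ and put $V_{N-1}(x)=|x|^2/2$. For $n\ge N$ we define continuous convex functions
\[
 V_n=V_{n-1}+M_n\dist(\,\cdot\,,K_n)
\]
inductively. First choose $r_n\in(0,1/4]$ so small that $V_{n-1}$ oscillates by at most $\log2$ on $Q_n=p_n+\Gamma(\eps_n,r_n)$. Then, by dominated convergence, choose $M_n>0$ so large that
\begin{equation}\label{eq:wall}
 \int_{\R^d\setminus K_n}e^{-V_n}\dd x\le\Bigl(\frac{\eps_n}{2}\Bigr)^3\int_{Q_n}e^{-V_{n-1}}\dd x .
\end{equation}
Let $V_\infty=\lim_nV_n$. Then $V_\infty=V_{n-1}$ on $K_n$, and $V_\infty\ge V_n$ everywhere. In particular $V_\infty$ is finite, and $V_\infty-|x|^2/2$ is convex. Let $\mu_0$ be the probability measure proportional to $e^{-V_\infty}\dd x$. Its density varies by a factor at most $2$ on $Q_n$, and \eqref{eq:wall} gives
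\begin{equation}\label{eq:wall2}
 \mu_0(\R^d\setminus K_n)\le(\eps_n/2)^3\,\mu_0(Q_n)\qquad(n\ge N).
\end{equation}

The measure $\mu_0$ is invariant under $x_1\mapsto-x_1$ and under orthogonal transformations of $\bar x$. So it is centered, with covariance $\operatorname{diag}(t_1^2,t_2^2,\dots,t_2^2)$ for some $t_1,t_2>0$. Since
\[
 e^{-|x|^2/2}\one_{K_N}\le e^{-V_\infty}\le e^{-|x|^2/2},
\]
we may take $N$ so large that $t_1^2,t_2^2\in[1/2,2]$, whatever the values of the $M_n$. Let $\mu$ be the image of $\mu_0$ under $x\mapsto(x_1/t_1,\bar x/t_2)$. It is isotropic, and its potential $V$ has the stated properties.

This linear map sends $p_n+\Gamma(\eps_n)$ to a translate of $\Gamma(\tilde\eps_n)$, where $\tilde\eps_n=\eps_nt_1/t_2\in[\eps_n/2,2\eps_n]$. It sends $Q_n$ to the corresponding translate $\tilde Q_n$ of $\Gamma(\tilde\eps_n,r_n/t_1)$. By \eqref{eq:wall2}, Lemma~\ref{lem:cone} applies for all large $n$ and provides $\phi_n\in C_c^\infty(\R^d)$. On $\tilde Q_n$ we have $1+|x|\le2^{n+1}$. Therefore
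\[
 \cR_\mu(\nabla\phi_n)\le C_d\,n^32^{-3n}\mu(\tilde Q_n),
 \qquad
 \inf_{\psi\in\cA_d}\int\frac{|\nabla\phi_n-\psi|^2}{(1+|x|)^\beta}\dd\mu\ge c_d\,2^{-\beta(n+1)}\mu(\tilde Q_n)>0 .
\]
The ratio tends to zero for $0\le\beta<3$. The case $\beta=0$ gives $\kspk(\mu)=0$.
\end{proof}

\subsection{Optimality of the exponents}

\begin{proposition}[Sharpness]\label{prop:sharp}
The following hold in each fixed dimension $d\ge2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The exponent $1/3$ in \eqref{eq:rigidity} cannot be increased, even with a constant depending on $\mu$ and with targets supported in a fixed ball.
\item For every absolutely continuous $\mu\in\cP_2(\R^d)$ there are targets $\nu_t\to\mu$ such that the left-hand side of \eqref{eq:stability} is at least $c_\mu\cD(\mu,\nu_t)>0$ for all $\lambda,b$.
\item The factor $\ell_\mu^{-3}$ in \eqref{eq:stability} cannot be replaced by $s_\mu^{k-3}\ell_\mu^{-k}$ with $k<3$, even for uniform measures on convex bodies.
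\item Let $\mu$ be the measure constructed for Theorem~\ref{thm:obstruction}, and let $\beta_1,\beta_2\ge0$ with $\beta_1+\beta_2<3$. There is no constant $K$ such that
\[
 \inf_{\psi\in\cA_d}\int\frac{|T-\psi|^2}{\wt{x}{\mu}^{\beta_1}\wt{T(x)}{\nu}^{\beta_2}}\dd\mu\le K\,\cD(\mu,\nu),\qquad\nu=T_\#\mu,
\]
for all smooth Brenier maps $T$ with $\sup_x|T(x)-x|\le1$ and $\Lambda\le2$.
\item Corollary~\ref{cor:unweighted}\textup{(b)} fails for every $p>4/3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) This is an instance of the behaviour near discrete measures found in \cite{PS}. Let $\mu$ be uniform on $\{0,e_1,e_2\}$ and let $T_t(x)=x+tx_1e_1$ for $0<t<1$. On these three points the field $x_1e_1$ agrees with no element of $\cA_d$, so the left-hand side of \eqref{eq:rigidity} is at least $ct$. The gap in direction $\theta$ is at most $t^2$. It vanishes unless $(\theta_1-\theta_2)((1+t)\theta_1-\theta_2)<0$, which happens on a set of measure $O(t)$. Hence $\cD=O(t^3)$.

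For (ii)--(iv) we use $T_t=\mathrm{id}+t\nabla\phi$ with $\phi\in C_c^\infty(\R^d)$. For small $t$ this is a Brenier map and a diffeomorphism. So Lemma~\ref{lem:linear} applies with $\cD(\gamma_t)=\cD(\mu,\nu_t)$.

(ii) Take $\phi=x_1^2$ on a ball of positive $\mu$-measure. Then $\nabla\phi\notin\cA_d$, and by \eqref{eq:lin-dist} the left-hand side of \eqref{eq:stability} is at least $c_\mu t^2$ for small $t$. On the other hand $d\,\cD(\mu,\nu_t)\le t^2\|\nabla\phi\|^2_{L^2(\mu)}$, and the deficit is positive by Theorem~\ref{thm:rigidity}.

(iii) Let $\mu$ be uniform on $\Gamma(\eps,1)$, with $\eps$ small. Its covariance has the form $\operatorname{diag}(c_d,c_d'\eps^2I_{d-1})$. Up to factors depending on $d$, both $s_\mu$ and the values of $\wt{x}{\mu}$ on the support are of order $1$, while $\ell_\mu$ is of order $\eps$ by Lemma~\ref{lem:width}. Take $\phi$ from Lemma~\ref{lem:cone}. By Lemma~\ref{lem:linear}, for small $t$ the left-hand side of \eqref{eq:stability} is at least $c_d\,\eps^{-3}\cD(\mu,\nu_t)>0$. Let $\eps\to0$.

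(iv) Take $\phi=\phi_n$, let $t\to0$, and then let $n\to\infty$. By Lemma~\ref{lem:linear} and Theorem~\ref{thm:obstruction}, it only remains to check that $\Lambda\to1$ as $t\to0$ for fixed $n$. Let $\phi_n$ be supported in the ball $B_R$ about the origin. The density of $\mu$ is positive and locally Lipschitz, and $T_t$ is the identity outside $B_R$. So $\mathrm d\nu_t/\mathrm d\mu=1+O(t)$ uniformly, and the same holds for the ratios of the projected densities. Moreover $\tau_\theta(s)=s$ for $|s|\ge R$, and $|\tau_\theta(s)-s|\le t\|\nabla\phi_n\|_\infty$ for all $s$. The density $p_\theta(s)$ of $\mu_\theta$ is positive, and it is jointly continuous in $(\theta,s)$ by Gaussian domination. Hence $\tau_\theta'(s)=(1+O(t))\,p_\theta(s)/p_\theta(\tau_\theta(s))\to1$, uniformly in $\theta$ and $s$.

(v) Let $\mu$ be uniform on $[0,1]^d$. For $R\ge2$ let $E=\{x_1>1-R^{-2}\}$, and consider the Brenier map $T(x)=x+R\one_E(x)e_1$. Then $s_\nu\le s_\mu+1$. Put $A=\theta\cdot X$ and $U=\theta_1R\one_E(X)$. If $\tilde A$ has the law of $A$ and is optimally coupled with $A+U$, then $\E[\tilde AA]\le\E A^2$ gives
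\[
 g(A,A+U)=2\,\E[(\tilde A-A)(A+U)]\le2\,\E[(\tilde A-A)U]\le4\sqrt d/R .
\]
So $\cE\le C_d/R$. Now let $\psi\in\cA_d$. If $|\psi|\le R/2$ on the cube, then $\|R\one_Ee_1-\psi\|_{L^p(\mu)}\ge\frac12R^{1-2/p}$. Otherwise, by equivalence of norms on $\cA_d$, the $L^p$ norm of $\psi$ on the half-cube $\{x_1\le1/2\}$ is at least $c_dR$. Thus $\dist^2_{L^p(\mu)}(T,\cA_d)\ge c_dR^{2-4/p}$, which is not $O(1/R)$ when $p>4/3$.
\end{proof}

\end{document}
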